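\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}

\title{\textbf{The costs of simulating quantum measurements,\\
from a polar decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilde, Hayden, Buscemi and Hsieh found the rates of classical communication and
common randomness needed to simulate many copies of a finite-dimensional
measurement when the receiver has quantum side information, both parties learn
the outcome, and the post-measurement state is reproduced. We give a short proof
of their theorem. Its basis is a one-line inequality: if a linear operator takes
a vector $a$ nearly to $b$, and its adjoint takes $b$ nearly to $a$, then its
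polar isometry takes $a$ nearly to $b$. This inequality supplies both the
sender's and the receiver's operations, each after one second-moment
calculation. The only other coding tool is the ordinary typical projector.

The same argument achieves their rates for general instruments and for
non-feedback simulation, where the error criterion ignores part or all of the
sender's output. For these two variants we prove the converse when the receiver
leaves the joint state nearly undisturbed, which is automatic if he has no side
information. Two-qubit examples show that both converses are false with no
restriction on the receiver.
\end{abstract}

\section{Introduction}

The record of a quantum measurement depends partly on the system measured and
partly on chance. One can separate the two contributions by asking how much of
the record must be transmitted to a distant party who already shares random bits
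with the experimenter. Suppose that Alice applies a POVM $\{\Lambda_x\}$ to many
copies of a system $A$, purified by a reference $R$, and that Bob is to learn
the outcomes $X$. Winter~\cite{W04} showed that they can imitate this process
with $I(X;R)$ bits of communication and $H(X|R)$ bits of common randomness per
copy.

Wilde, Hayden, Buscemi and Hsieh~\cite{WHBH} let Bob hold a quantum system $B$
correlated with $A$. Their central result, on \emph{measurement compression with
quantum side information} (MC-QSI), is that the optimal rates become $I(X;R|B)$
and $H(X|RB)$. Their protocol builds Alice's POVM from the operator Chernoff
bound and decodes Bob's system sequentially, using a non-commutative union
bound. Further arguments make the two steps work with one codebook and restore
the post-measurement states.

Several other approaches have appeared since. Berta, Renes and Wilde~\cite{BRW}
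treat the case without side information by a randomness extractor and Uhlmann's
theorem. Anshu, Jain and Warsi~\cite{AJW} prove MC-QSI from convex splitting,
Uhlmann's theorem and position-based decoding, recycling randomness between
blocks. Chakraborty, Padakandla and Sen~\cite{CPS} combine a one-shot covering
lemma, an operator inequality and a compression protocol with side information.
The likelihood measurements of Bernard and Padakandla (see~\cite{BP} and its
references) are analysed with proxy states and smooth covering lemmas. These
works also give one-shot, universal or network results, which we do not address.
As proofs of MC-QSI, the last three share a plan with~\cite{WHBH}: prove a
covering theorem for mixed states, convert it into a measurement for Alice, and
use a separate packing theorem for Bob. Cheng~\cite{Cheng} has given a short
proof of the packing step.

We work with state vectors instead. For each party it is easy to write down a
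\emph{linear} operator that does the job: project on a typical subspace, keep
the outcomes with the right hash value, and project on a second typical
subspace. This operator need not be a contraction. But if its adjoint
approximately undoes its action on the vector of interest, then its polar
isometry does the same job, and an isometry can be implemented. The
contributions are as follows.

\begin{itemize}
\item We prove the MC-QSI theorem \cite[Theorem~12]{WHBH}, with its whole rate
region and with the post-measurement state included in the error criterion
(Theorem~\ref{thm:main}). Achievability uses Lemma~\ref{lem:polar}, the law of
large numbers and two second moments. It needs no operator concentration bound,
convex splitting, Uhlmann's theorem, packing inequality or gentle measurement
lemma.

\item Achievability for general instruments follows by a partial trace. We prove
the converse for \emph{gentle} protocols, in which Bob leaves the joint state
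nearly undisturbed (Theorem~\ref{thm:instr}). Without side information every
protocol is gentle, so this includes Winter's theorem and its instrument version
\cite[Theorems~5 and~8]{WHBH}.

\item We obtain the non-feedback rates of \cite[Theorems~9 and~14]{WHBH} from
the same lemmas, and prove that they are optimal among gentle protocols
(Theorem~\ref{thm:nf}), hence among all protocols if there is no side
information. Ref.~\cite{WHBH} asks in words that Bob not disturb $B$, but its
formal non-feedback criterion does not enforce this. We show that the converse
of its Theorem~14 is false under that criterion alone.
\end{itemize}

Several ideas are borrowed. Using a hash of the outcome as the common
randomness, and later freezing part of it, is the random binning method of
Yassaee, Aref and Gohari~\cite{YAG}; see also~\cite{BRW,Renes}. The reduction of
non-feedback simulation to randomness extraction appears in~\cite{AJW}. Bob's
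isometry implements the square-root measurement of~\cite{Hol,SW}, and the link
between polar decompositions and such decoders is well known~\cite{QR,EAB}. The
identity behind Lemma~\ref{lem:polar} is of a kind familiar from perturbation
theory for the polar factor~\cite{Li}. What we believe to be new is its use as
the single tool for constructing and analysing both halves of the protocol.

All systems are finite-dimensional, alphabets are finite, and logarithms are
binary. We write $[v]=|v\rangle\langle v|$ and omit identity operators. Theorem
numbers from~\cite{WHBH} refer to the arXiv text. The appendices state the
standard facts that we use.

\section{Measurement compression with quantum side information}

\subsection{Information processing task for MC-QSI}

Let the unit vector $\phi$ on $RAB$ purify the state $\rho^{AB}$ shared by Alice
and Bob. The POVM $\{\Lambda_x\}_{x\in\mathcal X}$ is implemented by operators
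$N_x:A\to A'$ with $N_x^\dagger N_x=\Lambda_x$, for instance
$N_x=\sqrt{\Lambda_x}$. If Alice measures and tells Bob the outcome, the result
is
\begin{equation}\label{eq:sigma}
\sigma=\sum_x [x]^X\otimes[x]^{\hat X}\otimes[N_x\phi]^{RA'B}.
\end{equation}

A simulation starts from $\phi^{\otimes n}$ and an independent shared variable
$M$, uniform on a set $\mathcal M$. Alice applies to $A^n$ an instrument that
depends on $M$. It produces a string $X^n$, a system $A'^n$ and a message
$L\in\mathcal L$. Bob applies to $B^n$ an instrument that depends on $L$ and
$M$. It produces a string $\hat X^n$ and a system again called $B^n$. We write
$\theta$ for the state just before Bob acts and $\omega$ for the final state.

\begin{definition}[Faithful feedback simulation]\label{def:fb}
A pair $(C,S)$ with $S\ge0$ is achievable if there are simulations with
$\log|\mathcal L|\le nC+o(n)$, $\log|\mathcal M|\le nS+o(n)$ and
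\begin{equation}\label{eq:crit}
\bigl\|\omega^{X^n\hat X^nR^nA'^nB^n}-\sigma^{\otimes n}\bigr\|_1\to0 .
\end{equation}
For $S<0$ there is no $M$, and each party must also output
$\lceil n|S|\rceil$ bits. In the target state these two strings are equal,
uniform, and independent of the other systems.
\end{definition}

As in \cite[Section~5.4]{WHBH} and in~\cite{AJW}, the criterion includes Alice's
post-measurement system. Section~\ref{sec:instr} treats the criterion that omits
it.

\subsection{The MC-QSI theorem}

\begin{theorem}[MC-QSI]\label{thm:main}
A pair $(C,S)$ is achievable in the sense of Definition~\ref{def:fb} if and only
if
\begin{equation}\label{eq:region}
C\ge I(X;R|B)_\sigma,\qquad C+S\ge H(X|B)_\sigma .
\end{equation}
\end{theorem}

An example from~\cite{WHBH} will be useful later. Let $AB$ be a Bell pair, so
that $R$ is trivial, and take the POVM
\begin{equation}\label{eq:bb84}
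\bigl\{\tfrac12[0],\ \tfrac12[1],\ \tfrac12[+],\ \tfrac12[-]\bigr\}.
\end{equation}
Here $H(X|B)=2-1=1$, and the region is $C\ge0$, $C+S\ge1$. At its corner, one
shared bit selects the basis in which both parties measure.

\subsection{Achievability proof for MC-QSI}\label{sec:ach}

The corner point of~\eqref{eq:region} is the resource inequality
\[
\langle\rho^{AB}\rangle+I(X;R|B)\,[c\to c]+H(X|RB)\,[cc]
\ \ge\ \langle\Lambda(\rho^{AB})\rangle .
\]
Alice will arrange that one hash of her outcome equals the common randomness,
and will send a second hash. Bob will recover the outcome from the two hash
values and $B^n$. Both operations come from the next lemma.

\begin{lemma}[Polar isometry]\label{lem:polar}
Let $V:\mathcal H\to\mathcal K$ be linear, with
$\dim\mathcal H\le\dim\mathcal K$, and write $V=U|V|$ with $U$ an isometry. For
any auxiliary space $\mathcal F$ and any vectors
$a\in\mathcal H\otimes\mathcal F$, $b\in\mathcal K\otimes\mathcal F$,
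\[
\|Ua-b\|\le\|Va-b\|+\|V^\dagger b-a\| .
\]
\end{lemma}

\begin{proof}
The positive operator $Q=U|V|U^\dagger$ satisfies $QU=V$ and $Q=UV^\dagger$.
Hence
\[
(I+Q)(Ua-b)=(Va-b)-U(V^\dagger b-a),
\]
and $I+Q$ does not decrease norms.
\end{proof}

For the rest of this subsection, $x$ and $y$ are strings in $\mathcal X^n$, and
$\phi$ and $N_x$ denote $n$-fold tensor products. Entropies still refer to one
copy. Put
\[
N=\sum_x\ket x\otimes N_x,\qquad \psi_x=N_x\phi,\qquad
\psi=N\phi=\sum_x\ket x\psi_x .
\]
The operator $N$ is an isometry. For random vectors, $u\approx v$ means that
$\E\|u-v\|^2\to0$ as $n\to\infty$. This relation is transitive and is preserved
by contractions, including random ones. A \emph{hash of rate} $s\ge0$ is a
uniformly random function from $\mathcal X^n$ to a set of size $2^{ns+o(n)}$,
taken to be a single point if $s=0$. A pair of independent hashes is a hash, and
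the rates add.

\begin{lemma}[Alice's isometries]\label{lem:alice}
Let $f$ be a hash of rate $s$ with $K$ possible values, where $s=0$ or
$s<H(X|RB)$. There are isometries $U_m:A^n\to X^nA'^n$, depending on $f$, such
that
\begin{equation}\label{eq:alice}
\alpha:=\frac1{\sqrt K}\sum_m\ket m\,U_m\phi\ \approx\
\sum_x\ket{f(x)}\ket x\psi_x .
\end{equation}
\end{lemma}

\begin{proof}
If $s=0$, use $N$. Otherwise let $\Pi$ and $P=\sum_x[x]\otimes P_x$ be the
$\delta$-typical projectors of $\rho^A$ and $\sigma^{XA'}$, so that
$\Pi\phi\approx\phi$ and $P\psi\approx\psi$. Let $U_m$ be a polar isometry of
\[
V_m=D_mPN\Pi,\qquad\text{where }D_m=\sqrt K\sum_{x:f(x)=m}[x].
\]
The squared distance in~\eqref{eq:alice} is the average over $m$ of
$\|U_m\phi-D_m\psi\|^2$. By Lemma~\ref{lem:polar} it suffices to show that
$V_m\phi\approx D_m\psi$ and $V_m^\dagger D_m\psi\approx\phi$, with bounds
independent of $m$.

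Since $\E D_m^2=I$, we have
$\E\|V_m\phi-D_m\psi\|^2=\|PN\Pi\phi-\psi\|^2\to0$. In the other direction,
\[
V_m^\dagger D_m\psi=\sum_x K\mathbf 1_{f(x)=m}\ \Pi N_x^\dagger P_x\psi_x .
\]
The coefficients $K\mathbf 1_{f(x)=m}$ are independent, with mean $1$ and
variance $K-1$. So this vector has mean
$\Pi N^\dagger P\psi\approx\Pi N^\dagger\psi=\Pi\phi\approx\phi$, and its mean
squared deviation is
\[
(K-1)\sum_x\Tr\bigl\{P_x[\psi_x]^{A'^n}P_x\;N_x\Pi N_x^\dagger\bigr\}
\le K\,2^{-n[H(XA')-\delta]}\Tr\Pi
\le K\,2^{-n[H(XA')-H(A)_\rho-2\delta]} .
\]
Here we used~\eqref{eq:typ} and $\sum_xN_x^\dagger N_x=I$. The source is pure,
and so is the post-measurement state given the outcome. Therefore
$H(XA')-H(A)_\rho=H(XRB)-H(RB)=H(X|RB)$, and the bound tends to zero for small
$\delta$.
\end{proof}

The second lemma is the direct part of the Devetak--Winter theorem~\cite{DW}, in
a form that already accounts for the state left after decoding.

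\begin{lemma}[Bob's isometries]\label{lem:bob}
Let $h$ be a hash of rate greater than $H(X|B)$. There are isometries
$U'_j:B^n\to\hat X^nB^n$, depending on $h$, such that
\[
\E\sum_x\bigl\|U'_{h(x)}\psi_x-\ket x\psi_x\bigr\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Now let $\Pi$ and $P=\sum_x[x]\otimes P_x$ be the $\delta$-typical projectors of
$\rho^B$ and $\sigma^{XB}$, so that $\Pi\psi\approx\psi\approx P\psi$. Let
$U'_j$ be a polar isometry of
\[
V_j=\sum_{y:h(y)=j}\ket y\otimes P_y\Pi .
\]
If $h$ has $K'$ possible values, then
\begin{align*}
\sum_x\bigl\|V_{h(x)}^\dagger\ket x\psi_x-\psi_x\bigr\|^2
 &=\|\Pi P\psi-\psi\|^2,\\
\E\sum_x\bigl\|V_{h(x)}\psi_x-\ket x\psi_x\bigr\|^2
 &=\|P\Pi\psi-\psi\|^2+\frac1{K'}\sum_x\sum_{y\ne x}\|P_y\Pi\psi_x\|^2 .
\end{align*}
By~\eqref{eq:typ}, the double sum is at most
\[
\sum_y\Tr\bigl\{P_y\,\Pi(\rho^B)^{\otimes n}\Pi\bigr\}
\le2^{-n[H(B)-\delta]}\Tr P\le2^{n[H(X|B)+2\delta]} .
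\]
Both lines therefore tend to zero for small $\delta$. Apply
Lemma~\ref{lem:polar} with $a=\psi_x$ and $b=\ket x\psi_x$, square, and sum over
$x$.
\end{proof}

\textbf{Detailed strategy.} Let $(C,S)$ satisfy~\eqref{eq:region}, first with
$S\ge0$. Fix $\gamma>0$ and write $z_+=\max\{z,0\}$. Take independent hashes $f$
and $g$ of rates
\[
s=\bigl(\min\{S,H(X|RB)\}-\gamma\bigr)_+\le S,\qquad r=C+2\gamma .
\]
Since $I(X;R|B)+H(X|RB)=H(X|B)$, we have $r+s\ge H(X|B)+\gamma$. Thus
Lemma~\ref{lem:alice} applies to $f$ and Lemma~\ref{lem:bob} applies to
$h=(f,g)$. Given the common randomness $m$, Alice applies $U_m$, reads $x$ from
the register $X^n$, and sends $l=g(x)$. Bob applies $U'_{(m,l)}$ and reads
$\hat X^n$.

\textbf{Error analysis.} The final state is obtained by dephasing the registers
$MX^n\hat X^n$ of $U'\alpha$, where $U'$ is the isometry
$\sum_{m,x}[m]\otimes[x]\otimes U'_{(m,g(x))}$. The two lemmas give
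\[
U'\alpha\ \approx\ \sum_x\ket{f(x)}\ket x\,U'_{h(x)}\psi_x
\ \approx\ \sum_x\ket{f(x)}\ket x\ket x\psi_x .
\]
These are unit vectors, so by~\eqref{eq:pure},
\begin{equation}\label{eq:final}
\E\,\Bigl\|\omega-\sum_x[f(x)]^M\otimes[x]\otimes[x]\otimes[\psi_x]\Bigr\|_1\to0 .
\end{equation}
Trace out $M$ and fix hashes that do at least as well as the average. This
gives~\eqref{eq:crit}. Letting $\gamma$ tend to zero slowly with $n$ achieves
$(C,S)$.

If $S<0$, then $(C-|S|,0)$ satisfies~\eqref{eq:region}, because
$H(X|B)\ge I(X;R|B)$. Alice runs the protocol for that pair and also sends
$\lceil n|S|\rceil$ private random bits. \qed

\subsection{Converse for MC-QSI}\label{sec:conv}

Let $Z=LMB^n$ be everything that Bob holds before he acts. The bound on $C$ is
proved as in~\cite{WHBH}. Since $M$ is independent of $R^nB^n$,
\[
\log|\mathcal L|\ge I(L;R^n|MB^n)_\theta=I(Z;R^n)_\theta-nI(B;R)_\sigma .
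\]
By data processing and continuity,
$I(Z;R^n)_\theta\ge I(\hat X^nB^n;R^n)_\omega\ge nI(XB;R)_\sigma-o(n)$. Hence
$C\ge I(X;R|B)$.

For the sum rate, let $Y$ be Alice's classical output: the string $X^n$ and the
$d$ extra bits, where $d=\lceil n|S|\rceil$ if $S<0$ and $d=0$ otherwise. Bob
obtains from $Z$ a nearly perfect copy of $Y$, so
\begin{equation}\label{eq:sum}
\log|\mathcal L||\mathcal M|+nH(B)\ \ge\ H(Z)_\theta=I(Y;Z)_\theta+H(Z|Y)_\theta
\ \ge\ nH(X)+d+H(Z|Y)_\theta-o(n).
\end{equation}
We bound the last entropy by half a mutual information, as one does for the
entanglement of purification~\cite{THLD}:
\begin{equation}\label{eq:half}
H(Z|Y)_\theta\ge\tfrac12I(Z;R^nA'^n|Y)_\theta
\ge\tfrac12I(B^n;R^nA'^n|Y)_\omega\ge nH(B|X)_\sigma-o(n).
\end{equation}
The final step uses continuity and the purity of $\sigma$ on $RA'B$ given $X$.
Together, \eqref{eq:sum} and~\eqref{eq:half} give
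$C+S\ge H(X)+H(B|X)-H(B)=H(X|B)$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{Extension to quantum instruments}\label{sec:instr}

Every instrument is obtained from operators $N_x$ as above by discarding a
subsystem of $A'$. Its simulation criterion is~\eqref{eq:crit} with that
subsystem traced out. Discarding all of $A'$ gives a POVM with no quantum
output. Achievability of~\eqref{eq:region} is inherited, and so is the bound on
$C$, whose proof did not involve $A'$.

The sum bound can now fail. Take a Bell pair, let $\Lambda_0=\Lambda_1=I/2$, and
discard $A'$. The target is a shared fair bit that is independent of a maximally
mixed $B$, so $H(X|B)=1$. Yet the parties reach it for free: both measure in the
computational basis, and Bob replaces his qubit by a maximally mixed one. This
protocol violates the informal requirement in \cite[Section~5.1]{WHBH} that Bob
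leave his side information essentially undisturbed. We formalize the requirement
as follows.

\begin{definition}[Gentle protocols]\label{def:gentle}
Realize Alice's operation so that she discards nothing. She then holds a
classical record $J$, which determines $M$, $L$ and her classical outputs, and a
quantum system $E$, such that $\theta$ is pure on $R^nEB^n$ given $J$. A
sequence of protocols is gentle if, for some such realization,
\[
\bigl\|\omega^{JR^nEB^n}-\theta^{JR^nEB^n}\bigr\|_1\to0 .
\]
\end{definition}

If $B$ is trivial, the two states are equal, so every protocol is gentle.

\begin{theorem}[Instrument simulation]\label{thm:instr}
For any instrument, the pairs achievable by gentle feedback simulations are
exactly those in~\eqref{eq:region}. If $B$ is trivial, this is the region for
all feedback simulations.
\end{theorem}

\begin{proof}
In the protocol of Section~\ref{sec:ach}, let $E=A'^n$ and let $J$ consist of
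$M$, $X^n$ and any extra random bits. By~\eqref{eq:alice}
and~\eqref{eq:final}, the two states in Definition~\ref{def:gentle} are close in
expectation to the same state. Fixing the hashes so that the sum of the error
and the disturbance is small gives a gentle protocol. For the converse,
replace~\eqref{eq:half} by
\[
H(Z|Y)_\theta\ge H(B^n|Y)_\theta\ge H(B^n|Y)_\omega-o(n)\ge nH(B|X)_\sigma-o(n).
\]
The three steps use that $LM$ is classical, that the protocol is gentle, and
that it is faithful.
\end{proof}

\section{Non-feedback measurement compression}

\subsection{Information processing task and theorem}

In a non-feedback simulation only Bob needs the outcome. We take $S\ge0$, and
the criterion is
\begin{equation}\label{eq:nfcrit}
\bigl\|\omega^{\hat X^nR^nB^n}-(\sigma^{XRB})^{\otimes n}\bigr\|_1\to0 .
\end{equation}
This is the criterion of \cite[Sections~3 and~6]{WHBH}. It depends on an
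instrument only through its POVM on the support of $\rho^A$. We therefore state
the result for POVMs and restrict $A$ to that support.

A \emph{refinement} of $\{\Lambda_x\}$ is a POVM $\{\Gamma_w\}$ together with a
classical channel $p(x|w)$ such that $\Lambda_x=\sum_wp(x|w)\Gamma_w$. Each
decomposition of an instrument used in~\cite{WHBH} induces a refinement with the
same rates. A refinement defines the state
\[
\tau^{WXRB}=\sum_w[w]\otimes\tau_w,\qquad
\tau_w=\sum_xp(x|w)[x]\otimes\Tr_A\{\Gamma_w[\phi]\},
\]
whose marginal on $XRB$ is $\sigma^{XRB}$.

\begin{theorem}[Non-feedback MC-QSI]\label{thm:nf}
A pair $(C,S)$ with $S\ge0$ is achievable by gentle non-feedback simulations if
and only if some refinement satisfies
\begin{equation}\label{eq:nfregion}
C\ge I(W;R|B)_\tau,\qquad C+S\ge I(W;XR|B)_\tau .
\end{equation}
If $B$ is trivial, this is the region for all non-feedback simulations.
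\end{theorem}

The word ``gentle'' cannot be deleted. Consider the POVM~\eqref{eq:bb84} on a
Bell pair. Its elements have rank one and no two are proportional, so $W$
determines $X$ in every refinement. Thus~\eqref{eq:nfregion} requires
$C+S\ge H(X|B)=1$. But $R$ is trivial, so Bob can meet~\eqref{eq:nfcrit}
exactly, with $C=S=0$, by discarding $B$ and preparing $\sigma^{XB}$ himself.
The converse of \cite[Theorem~14]{WHBH} is therefore false
if~\eqref{eq:nfcrit} is the only requirement. Its sum-rate argument evaluates
information about $\hat X^n$ in the state before Bob acts, where $\hat X^n$ is
not yet defined.

\subsection{Achievability for non-feedback measurement compression}

Fix a refinement satisfying~\eqref{eq:nfregion}. Fix $\gamma>0$ and put
\[
s_0=\bigl(H(W|XRB)-\gamma\bigr)_+,\qquad
s=\bigl(\min\{H(W|XRB)+S,\ H(W|RB)\}-\gamma\bigr)_+,\qquad r=C+2\gamma .
\]
Then $0\le s-s_0\le S$ and $r+s\ge H(W|B)+\gamma$. Run the protocol of
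Section~\ref{sec:ach} for the operators $\sqrt{\Gamma_w}$, with $g$ of rate $r$
and with $f=(f_0,f_1)$ a pair of independent hashes of rates $s_0$ and $s-s_0$.
The common randomness is then a pair $(M_0,M_1)$. Bob passes his decoded string
through $p(x|w)$. By~\eqref{eq:final}, the state of $M_0\hat X^nR^nB^n$ is close
in expected trace distance to
\[
\zeta=\sum_{w^n}[f_0(w^n)]\otimes\tau_{w_1}\otimes\dots\otimes\tau_{w_n}.
\]

Choose purifications $\chi_w$ of the $\tau_w$ on an extra system $F$. Apply
Lemma~\ref{lem:alice} to the hash $f_0$, the source $\sum_w\ket w\chi_w$ and the
basis measurement of $W$, with $WF$ in the role of $A$ and $XRB$ in the role of
$RB$. In~\eqref{eq:alice}, dephase the hash register and trace out Alice's
systems. The right side becomes $\zeta$. The left side becomes
$\pi\otimes(\sigma^{XRB})^{\otimes n}$, with $\pi$ uniform. Hence
\[
\E\,\bigl\|\omega^{M_0\hat X^nR^nB^n}-\pi\otimes(\sigma^{XRB})^{\otimes n}\bigr\|_1\to0 .
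\]
Since $M_0$ is exactly uniform, this norm is the average over $m_0$ of the error
of the protocol with $M_0$ frozen at $m_0$. The disturbance in
Definition~\ref{def:gentle} is likewise an average over $m_0$. Choose the hashes
and $m_0$ so that the sum of the two is small. Only $M_1$, of rate at most $S$,
is then consumed. Finally let $\gamma\to0$ slowly. \qed

\subsection{Converse for non-feedback measurement compression}

A gentle decoder can be run repeatedly, and conditioning on its earlier outputs
makes the next output nearly independent of each source copy. We combine this
conditioning device, familiar from~\cite{RT,BH}, with the single-letter
reduction of~\cite{Cuff,WHBH}.

\textbf{Repeating the decoder.} Write $\theta=\sum_jp(j)[j]\otimes\theta_j$ with
each $\theta_j$ pure, and let $q(\cdot|j)$ be the law of Bob's output given
$J=j$. Let $\mathcal D$ be Bob's instrument, which keeps $LM$ and appends its
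outcome in a new register. Let $\mathcal S$ be the channel that reads $J$ and
appends a sample from $q(\cdot|J)$. We claim that
\begin{equation}\label{eq:repeat}
\epsilon_n:=\|\mathcal D(\theta)-\mathcal S(\theta)\|_1\to0 .
\end{equation}
Indeed, the projector $\Theta=\sum_j[j]\otimes\theta_j$ has probability one in
$\theta$, so by gentleness it has probability $1-o(1)$ in
$\omega=\mathcal D(\theta)$. Thus $\|\omega-\Theta\omega\Theta\|_1\to0$. Each
$\theta_j$ has rank one, so $\Theta\omega\Theta\le\mathcal S(\theta)$, and the
traces of these two operators differ by $o(1)$. This proves~\eqref{eq:repeat}.

Fix an integer $t\ge1$. Let $\eta$ be $\theta$ with $t+1$ samples
$Y_0,\dots,Y_t$ appended by $\mathcal S$, and put $W_i=(L,M,Y_1,\dots,Y_i)$.
Unlabelled entropies below refer to $\eta$. By~\eqref{eq:nfcrit}
and~\eqref{eq:repeat}, $\eta^{Y_0R^nB^n}$ is within $o(1)$ of
$(\sigma^{XRB})^{\otimes n}$. Uses of $\mathcal D$ and $\mathcal S$ that write
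to different registers commute. So, by the triangle inequality, producing
$Y_1,\dots,Y_i$ with $\mathcal D$ in place of $\mathcal S$ changes the state by
at most $i\epsilon_n$. These uses of $\mathcal D$ act only on $LMB^n$. For
$T=R^n$ or $T=Y_0R^n$, with $k$th letter $T_k$, it follows that
\begin{equation}\label{eq:dp}
\sum_{k=1}^nH(T_k|W_iB_k)\ \ge\ H(T|W_iB^n)\ \ge\ H(T|LMB^n)-o(n).
\end{equation}
The first step is strong subadditivity, and the second is data processing and
continuity. Also, $L$ and $M$ are classical and $M$ is independent of $R^nB^n$,
so
\begin{equation}\label{eq:cost}
\begin{aligned}
H(R^n|LMB^n)&\ge nH(R|B)_\sigma-\log|\mathcal L|,\\
H(Y_0R^n|LMB^n)&\ge nH(XR|B)_\sigma-\log|\mathcal L||\mathcal M|-o(n).
\end{aligned}
\end{equation}

\textbf{Reduction to one copy.} Choose $i\in\{0,\dots,t-1\}$ and
$k\in\{1,\dots,n\}$ uniformly and independently. Set $W=(i,k,W_i)$ and
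$XRB=Y_{0,k}R_kB_k$. The state of $XRB$ tends to $\sigma^{XRB}$, and
\eqref{eq:dp} and~\eqref{eq:cost} give
\begin{equation}\label{eq:single}
H(R|BW)\ge H(R|B)_\sigma-C-o(1),\qquad
H(XR|BW)\ge H(XR|B)_\sigma-C-S-o(1).
\end{equation}
The samples are exchangeable, so
\[
I(Y_{0,k};R_kB_k|W_i)\le I(Y_{i+1};R_kB_k|W_i)=H(R_kB_k|W_i)-H(R_kB_k|W_{i+1}).
\]
The sum over $i$ telescopes, and therefore $I(X;RB|W)\le t^{-1}\log\dim(RB)$.

\textbf{Passing to the limit.} Consider the tuple consisting of the state of
$XRB$ and the three numbers $H(R|BW)$, $H(XR|BW)$ and $I(X;RB|W)$. It is a
convex combination of tuples
\[
\bigl(\kappa,\ H(R|B)_\kappa,\ H(XR|B)_\kappa,\ I(X;RB)_\kappa\bigr),
\]
where $\kappa$ ranges over states on $XRB$ that are classical on $X$. These form
a compact set in a finite-dimensional space, so their convex hull is compact.
Let $n\to\infty$ and then $t\to\infty$ along subsequences. We obtain a state
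$\tau^{WXRB}$, with $W$ classical and finite, that has marginal $\sigma^{XRB}$,
satisfies~\eqref{eq:nfregion} by~\eqref{eq:single}, and has $I(X;RB|W)=0$. The
last condition means that
$\tau=\sum_{w,x}p(x|w)[w]\otimes[x]\otimes\nu_w$ for some channel $p(x|w)$ and
positive operators $\nu_w$ with sum $\sigma^{RB}$.

By the Schmidt decomposition, $\Gamma\mapsto\Tr_A\{\Gamma[\phi]\}$ is a linear
bijection from operators on $A$ to operators on the support of $\sigma^{RB}$,
and it preserves positivity in both directions. Let $\Gamma_w$ be the preimage
of $\nu_w$. Injectivity gives $\sum_w\Gamma_w=I$ and
$\sum_wp(x|w)\Gamma_w=\Lambda_x$. So $\tau$ comes from a refinement. \qed

\section{Conclusion}

Both operations in MC-QSI can be taken to be polar isometries of explicit random
operators, and each is verified by a second moment. Because the estimates
concern vectors, they compose by the triangle inequality and control the
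post-measurement state at no extra cost. They use only pairwise independence of
the hash values.

Two questions remain. What are the rate regions for general instruments and for
non-feedback simulation when Bob may consume his side information? Our examples
show that they can be strictly larger than~\eqref{eq:region}
and~\eqref{eq:nfregion}, and we have not determined them. And can
Lemma~\ref{lem:polar} also shorten the proofs for networks, such as those
in~\cite{CPS,BP}?

\appendix

\section{Typical subspaces}

For a state $\rho$ of entropy $H$ and for $\delta>0$, the $\delta$-typical
projector $\Pi$ is the spectral projector of $\rho^{\otimes n}$ for the
eigenvalues between $2^{-n(H+\delta)}$ and $2^{-n(H-\delta)}$. It satisfies
\begin{equation}\label{eq:typ}
\Tr\{\Pi\rho^{\otimes n}\}\to1,\qquad
\Tr\Pi\le2^{n(H+\delta)},\qquad
\Pi\rho^{\otimes n}\Pi\le2^{-n(H-\delta)}I .
\end{equation}
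The first property is the weak law of large numbers, and the other two follow
from the definition. If $\rho$ is classical on $X$, its typical projector is
block diagonal, of the form $P=\sum_x[x]\otimes P_x$. In Section~\ref{sec:ach}
this gives $\|P\psi-\psi\|^2=1-\Tr\{P\sigma^{\otimes n}\}\to0$.

\section{Useful facts}

Channels do not increase trace distance. For vectors of norm at most one,
\begin{equation}\label{eq:pure}
\|[u]-[v]\|_1\le2\|u-v\|,
\end{equation}
because $[u]-[v]=|u\rangle\langle u-v|+|u-v\rangle\langle v|$. Applying this to
a purification shows that
$\|\omega-\Theta\omega\Theta\|_1\le2\sqrt{1-\Tr\{\Theta\omega\}}$ for any state
$\omega$ and projector $\Theta$.

The converses use strong subadditivity (equivalently, data processing), the
bound $I(F;G)\le2H(F)$, and the bound $H(L|F)\ge0$ for classical $L$, which
implies $I(L;F|G)\le\log|\mathcal L|$. ``Continuity'' refers to the
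Alicki--Fannes inequality~\cite{AF}: if $\|\rho-\rho'\|_1\le\epsilon<1$, then
\[
|H(F|G)_\rho-H(F|G)_{\rho'}|\le4\epsilon\log\dim F+2 .
\]
In every use, $\epsilon\to0$ and $\log\dim F=O(n)$, so the difference is $o(n)$.

\end{document}
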